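\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\bV}{{\bf V}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bc}{{\bf c}}
\newcommand{\be}{{\bf e}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\beps}{{\bm\varepsilon}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
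\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Fb}{\overline F}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\cip}{\stackrel{P}{\to}}

\title[Spectral learning of extremes in any dimension]{Spectral Learning of Multivariate Extremes in Any Dimension and at Any Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Angular measure, generalized unimodality, heavy tails, linear factor model, nearest neighbor graphs, spectral gap}

\begin{document}

\begin{abstract}
We study spectral clustering of the angular parts of extreme observations from a heavy-tailed linear factor model. Avella Medina, Davis and Samorodnitsky showed that the connected components of the extremal $k$-nearest neighbor graph identify the clusters when the dimension is two, the tail index $\alpha$ exceeds one, and $o(n^{1/(\alpha+3)})$ of the $n$ observations are retained. We prove this in every dimension, for every $\alpha>0$ and for $o(\sqrt n)$ extremes. The number of neighbors need only be logarithmic in the number of extremes, and only the tail of the factor density is constrained. Both the bound $\sqrt n$ and the logarithmic order are optimal. At lower thresholds the components can merge, but we show that spectral clustering remains consistent at every intermediate threshold if enough neighbors are used. For Pareto-type tails and generic loadings we determine how many are needed in the worst case, up to a logarithmic factor when $\alpha=1$.
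\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

The joint behavior of large losses, or of severe weather variables, is often driven by a few underlying causes. Each cause pushes the observed vector in its own direction, so the directions of the largest observations form clusters on the unit sphere. Finding these clusters amounts to learning the angular measure of extreme value theory.

Several methods serve this purpose. Spherical $k$-means and its variants estimate the atoms of a discrete angular measure consistently \citep{JW20,FI23}, and \citet{DTB24} combine them with a consistent choice of the number of atoms. Kernel PCA is analyzed by \citet{ADS22}, and inference for factor models of tail dependence is developed by \citet{BB25,BB26}. The method considered here is due to \citet{ADS24}. It builds a $k$-nearest neighbor ($k$-NN) graph on the angular parts of the threshold exceedances and applies the spectral algorithm of \citet{NJW02}.

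The main result of \citet[Theorem 5.6 and Corollary 5.7]{ADS24} concerns the linear factor model $\bX=A\bZ$ in $\bbr^d$. Let $\nu_n$ be the expected number of exceedances among $n$ observations. The result says that the connected components of the $k_n$-NN graph are the clusters, with probability tending to one, provided that
\[
d=2,\qquad \alpha>1,\qquad \nu_n=o\bigl(n^{1/(\alpha+3)}\bigr),\qquad G\log n<k_n=o(\nu_n)
\]
for a large constant $G$. The factor density must be bounded, locally bounded away from zero, and of Pareto type with index $\alpha$. The authors leave $d>2$ open, and they expect the result to hold for $\alpha\le1$. We know of no later work that removes these restrictions. The classical connectivity theory \citep{BCQY97,XK04,BBSW05,MHL09} does not apply. It treats regions where the density is bounded below, whereas a rescaled extremal cluster is itself heavy-tailed.

We improve this result in three ways.
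\begin{enumerate}
\item The components are exactly the clusters for every $d\ge2$ and every $\alpha>0$, as soon as $\nu_n=o(\sqrt n)$ and $k_n\ge G\log\nu_n$ (Theorem \ref{t:main}). The constant $G$ is explicit and does not depend on $d$ or $A$. For Pareto, Fr\'echet, Student and symmetric stable factors, slightly more than $\log_2\nu_n$ neighbors suffice. Regularly varying tails and lighter-tailed additive noise are allowed.
\item Neither $\sqrt n$ nor the order $\log\nu_n$ can be improved, and the conclusion is false for the mutual $k$-NN graph (Proposition \ref{p:sharp}).
\item For every $\nu_n\to\infty$ with $\nu_n=o(n)$, spectral clustering is consistent if $k_n$ exceeds a multiple of $\log\nu_n$ and $k_n/\nu_n\gg(\nu_n/n)^{1/2}$ (Theorem \ref{t:all}). The spectrum then also reveals the number of atoms. For Pareto-type tails, Theorem \ref{t:critical} identifies the critical order of $k_n$.
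\end{enumerate}

Our starting point is the limit law in \citet[Theorem 4.1]{ADS24}, which is that of a random vector divided by an independent Pareto variable. Every such law is $\alpha$-unimodal in the sense of \citet{OS70}. We establish a version of this property at finite thresholds, directly on the sphere, and deduce that each extreme has neighbors closer to its atom. Linking points to neighbors nearer to a fixed origin is a known device; see \citet{BaBo07} and \citet{Ka11}. What is new is that the tail of a single factor supplies these neighbors, whatever the other factors do. The same neighbors also yield a spectral gap.

Sections \ref{sec:rv} and \ref{sec:sc} fix the notation and recall the algorithm. Section \ref{sec:lfm} describes the model and the radial structure of its extremes. Section \ref{sec:cc} treats the connected components, and Section \ref{sec:lap} treats lower thresholds. Section \ref{sec:disc} lists what remains open. The more technical proofs are collected in the Appendix.

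\section{Background on multivariate regular variation}\label{sec:rv}

Let $\|\cdot\|$ be the Euclidean norm and $\bbS^{d-1}$ its unit sphere. A positive function $h$ is regularly varying with index $-\alpha$ if $h(\lambda z)/h(z)\to\lambda^{-\alpha}$ as $z\to\infty$ for each $\lambda>0$. The convergence is then locally uniform in $\lambda$. If $\alpha>0$, Potter's bound gives $h(\lambda z)\le2\lambda^{-\alpha/2}h(z)$ for $\lambda\ge1$ and large $z$; see \citet[Theorems 1.5.2 and 1.5.6]{BGT87}. A random vector $\bX$ is regularly varying with angular measure $\Gamma$ if $\bbP(\|\bX\|>u)$ is regularly varying and the law of $\bX/\|\bX\|$ given $\|\bX\|>u$ converges weakly to $\Gamma$ as $u\to\infty$.

We write $\rho(\bx,\by)=\arccos\langle\bx,\by\rangle$ for the geodesic distance on $\bbS^{d-1}$, and $B(\bx,r)$ for its open balls. It defines the same nearest neighbors as the Euclidean distance. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may differ between occurrences. An event holds with high probability if its probability tends to one. In proofs we often drop the subscript $n$.

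\section{Spectral clustering}\label{sec:sc}

\subsection{Constructing random graphs}
Given iid observations $\bX_1,\dots,\bX_n$ and a threshold $u_n$, put
\[
\cI_n=\{i:\|\bX_i\|>u_n\},\qquad N_n=|\cI_n|,\qquad \bY_i=\bX_i/\|\bX_i\|.
\]
We identify $i\in\cI_n$ with the point $\bY_i$. The extremal $k_n$-NN graph $\cG_n$ joins two of these points if at least one is among the $k_n$ nearest neighbors of the other. The mutual graph joins them if each is.

An edge $\{i,i'\}$ of $\cG_n$ has a weight $w_{ii'}$ given by a symmetric kernel that lies between two positive constants, for example $\exp(-\|\bY_i-\bY_{i'}\|)$. All other weights are zero. In the absence of ties, a point of $\bbr^d$ is among the $k$ nearest neighbors of at most $\gamma_dk$ other points, where $\gamma_d$ depends only on $d$ \citep[Corollary 11.1]{DGL96}. So every vertex lies on at most $(1+\gamma_d)k_n$ edges, and
\begin{equation}\label{e:deg}
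ck_n\le d_i:=\sum_{i'}w_{ii'}\le Ck_n .
\end{equation}

\subsection{The algorithm}
Let $W=[w_{ii'}]$, $D=\mathrm{diag}(d_i)$ and $L=I-D^{-1/2}WD^{-1/2}$. Denote the eigenvalues of $L$ by $\lambda_1\le\lambda_2\le\cdots$. To form $m$ clusters, the algorithm of \citet{NJW02} takes three steps.
\begin{enumerate}
\item Let the columns of the $N_n\times m$ matrix $U$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_m$.
\item Rescale every nonzero row of $U$ to unit length.
\item Return a partition of the rescaled rows into $m$ groups that minimizes the $K$-means criterion.
\end{enumerate}

\subsection{Connected components and the Laplacian}
For a real function $g$ on the vertices,
\begin{equation}\label{e:Q}
(D^{1/2}g)^\top L\,(D^{1/2}g)=Q(g):=\sum_{\text{edges }\{i,i'\}}w_{ii'}(g_i-g_{i'})^2 .
\end{equation}
Hence the null space of $L$ is spanned by the vectors $D^{1/2}\mathbf 1_{\mathcal A}$, where $\mathcal A$ ranges over the connected components \citep[Proposition 4]{vL07}. If there are exactly $m$ components, the rescaled rows take $m$ orthonormal values, one on each component. The algorithm then returns the components.

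\section{Linear factor model and radial structure of the angular components}\label{sec:lfm}

We consider the model
\begin{equation}\label{e:model}
\bX=A\bZ+\beps ,
\end{equation}
where $A$ is a real $d\times p$ matrix of rank at least two, with nonzero columns $\ba_1,\dots,\ba_p$. The factors $Z_1,\dots,Z_p$ are iid, nonnegative or symmetric, and have a density $f$. Their tail $\Fb(z)=\bbP(Z_1>z)$ is regularly varying with index $-\alpha<0$. The noise $\beps$, which may be zero, is independent of $\bZ$ and satisfies $\bbP(\|\beps\|>z)=O(\Fb(z)^2)$. Our only condition on $f$ is that, for some $\kappa\in(0,1]$ and $z_0>0$,
\begin{equation}\label{e:kappa}
f(\lambda z)\ge\kappa f(z),\qquad z\ge z_0,\quad 1\le\lambda\le4 .
\end{equation}
This holds for every regularly varying density. It also holds under the assumption $f(z)\asymp z^{-\alpha-1}$ of \citet{ADS24}. Integrating $f$ over $[z,4z]$ and over $[z/4,z]$, we get from \eqref{e:kappa} that
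\begin{equation}\label{e:fF}
c\Fb(z)/z\le f(z)\le C\Fb(z)/z\qquad\text{for large }z .
\end{equation}

Let $\sigma$ range over $\{1\}$ in the nonnegative case and over $\{-1,1\}$ in the symmetric case. Let $\bc_1,\dots,\bc_m$ be the distinct vectors among the $\sigma\ba_l/\|\ba_l\|$. The angular measure of $\bX$ is $\sum_j\pi_j\delta_{\bc_j}$, where $\pi_j$ is proportional to the sum of $\|\ba_l\|^\alpha$ over the pairs $(l,\sigma)$ that give $\bc_j$. An observation has label $j$ if its dominant term $\ba_lZ_l$, the one of largest norm, points in the direction $\bc_j$. The $j$th \emph{cluster} $\cI_n^{(j)}$ consists of the indices in $\cI_n$ with label $j$. Put
\[
\nu_n=n\bbP(\|\bX\|>u_n),\qquad \mu_n=\nu_n^2/n .
\]
Throughout the paper we assume the conditions above, together with
\begin{equation}\label{e:standing}
u_n\to\infty,\qquad\nu_n\to\infty,\qquad\limsup_{n\to\infty}k_n/\nu_n<\min_j\pi_j .
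\end{equation}
The last condition just keeps $k_n$ below the size of the smallest cluster.

Ties have probability zero. Indeed, if $A^\top\by\ne0$, the quadratic form $\langle\by,A\bz\rangle^2-t^2\|A\bz\|^2$ is nonzero for every $t$, because $A$ has rank at least two. Conditioning on $\beps$ shows that $\langle\by,\bX/\|\bX\|\rangle$ has no atoms. This applies to $\by=\bc_j$ and, almost surely, to the angular part of another observation.

We now separate the extremes caused by one factor from the others. Fix $\delta\in(0,1/4]$ so small that $\omega=\arcsin\delta$ satisfies
\begin{equation}\label{e:sep}
\rho(\bc_j,\bc_{j'})>10\,\omega,\qquad j\ne j'.
\end{equation}
Let $R_l=\sum_{l'\ne l}\|\ba_{l'}\||Z_{l'}|+\|\beps\|$ and define the disjoint events
\[
E_{l,\sigma}=\bigl\{\|\bX\|>u_n,\ R_l\le\delta s\bigr\},\qquad\text{where } s=\sigma\|\ba_l\|Z_l .
\]
On $E_{l,\sigma}$ we have $s>4u_n/5$, and the angle between $\bX$ and $\sigma\ba_l$ is at most $\omega$. The $j$th \emph{core} $\cC_j\subset\cI_n^{(j)}$ consists of the observations for which some $E_{l,\sigma}$ with $\sigma\ba_l/\|\ba_l\|=\bc_j$ occurs. Given the sets $\cC_j$, the points $\bY_i$, $i\in\cC_j$, are iid, and we call their law $P_{n,j}$. An extreme that belongs to no core is a \emph{stray}. Let $S_n$ be the number of strays, and let $T_n^{(j)}(t)$ be the number of points of $\cC_j$ at distance at least $t$ from $\bc_j$.

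\begin{lemma}\label{l:counts}
The following hold as $n\to\infty$.
\begin{enumerate}
\item[(i)] $\nu_n\asymp n\Fb(u_n)$, $N_n/\nu_n\cip1$ and $|\cC_j|/\nu_n\cip\pi_j$.
\item[(ii)] $\bbE S_n\le C\mu_n$.
\item[(iii)] $\bbE T_n^{(j)}(t)\le C\nu_n\Fb(u_nt)$ for all $t>0$. If $t_n\to0$ and $u_nt_n\to\infty$, then also $\bbE T_n^{(j)}(t_n)\ge c\nu_n\Fb(u_nt_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an extreme, the largest of the $p+1$ numbers $\|\ba_l\||Z_l|$ and $\|\beps\|$ exceeds $u/(p+1)$. For a stray, either the largest is $\|\beps\|$, or a second one exceeds $\delta u/(p+1)^2$. So an observation is a stray with probability $O(\Fb(u)^2)$. For $0<\eta\le\delta$,
\[
\{s>(1+\eta)u,\ R_l\le\eta u\}\subset E_{l,\sigma}\subset\{s>(1-\eta)u\}\cup\{s>u/2,\ R_l>\eta u\}.
\]
Since $s$ and $R_l$ are independent, $\bbP(E_{l,\sigma})\sim\|\ba_l\|^\alpha\Fb(u)$. All the counts are binomial, so (i) and (ii) follow.

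On $E_{l,\sigma}$, a distance $\tau\ge t$ from the atom forces $R_l\ge\|\bX\|\sin\tau\ge ut/2$. Independence gives the upper bound in (iii). For the lower bound, choose $\ba_{l'}$ not parallel to $\ba_l$ and a large constant $K$. Require that $s\in[2u,3u]$, that $Z_{l'}\in[Kut_n,2Kut_n]$, and that the other factors and the noise be bounded by a large constant. This has probability at least $c\Fb(u)\Fb(ut_n)$. For large $n$ it implies $E_{l,\sigma}$ and $\|\bX\|\le4u$, while the part of $\bX$ orthogonal to $\ba_l$ has norm at least $4ut_n$.
\end{proof}

The next theorem is the key to all our positive results. It says that a fixed share of the mass of a ball lies closer to the atom than the center of the ball does.

\begin{theorem}\label{t:ball}
Suppose that $u_n\ge2z_0\max_l\|\ba_l\|$. Let $\bx\in\bbS^{d-1}$ satisfy $\tau=\rho(\bx,\bc_j)\in(0,\omega]$, and let $0<r\le2\tau$. Then
\begin{equation}\label{e:ball}
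P_{n,j}\bigl(B(\bx,r)\cap B(\bc_j,\tau)\bigr)\ge\kappa\,P_{n,j}\bigl(B(\bx,r)\setminus B(\bc_j,\tau)\bigr).
\end{equation}
If $f$ is regularly varying, then for every $\kappa'<1$ there is an $\eta\in(0,2)$ such that, for large $n$, \eqref{e:ball} holds with $\kappa'$ in place of $\kappa$ whenever $r\le\eta\tau$.
\end{theorem}

\begin{proof}
The inequality is preserved under mixtures. We may therefore condition on one event $E_{l,\sigma}$, on $\beps$, and on all factors other than $Z_l$. Write $\bX-\ba_lZ_l=v_1\bc_j+v_2\be$, where $\be$ is a unit vector orthogonal to $\bc_j$ and, almost surely, $v_2>0$. Then
\[
\frac{\bX}{\|\bX\|}=\gamma(t):=\bc_j\cos t+\be\sin t,\qquad\text{where}\quad s=s(t):=v_2\cot t-v_1 .
\]
For $s\ge R_l/\delta$ we have $|v_1|\le s/4$, so $\|\bX\|$ increases with $s$. Thus $E_{l,\sigma}$ restricts $s$ to a half-line, or equivalently $t$ to an interval $(0,t_{\max})$ with $t_{\max}\le\omega$. On this interval the conditional density $h(t)$ of $t$ is proportional to $f(s(t)/\|\ba_l\|)/\sin^2t$, and $s(t)/\|\ba_l\|\ge z_0$.

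We claim that
\begin{equation}\label{e:radial}
\lambda h(\lambda t)\ge\kappa h(t),\qquad t>0,\quad 1/3\le\lambda\le1 .
\end{equation}
Only $t<t_{\max}$ needs checking. On $(0,\omega]$ the derivative of $\log\tan t$ with respect to $\log t$ is $2t/\sin2t\le1.1$. Therefore
\begin{equation}\label{e:ratio}
0\le s(\lambda t)-s(t)=\Bigl(\frac{\tan t}{\tan\lambda t}-1\Bigr)\bigl(s(t)+v_1\bigr)\le\tfrac54\bigl(\lambda^{-1.1}-1\bigr)s(t)\le3s(t).
\end{equation}
Also $\lambda\sin^2t\ge\sin^2\lambda t$, because $t^{-1}\sin^2t$ increases on $(0,1)$. Now \eqref{e:kappa} gives \eqref{e:radial}.

Next we intersect the ball with the arc $\gamma$. The function
\[
\cos\rho(\bx,\gamma(t))=\cos\tau\cos t+\langle\bx,\be\rangle\sin t
\]
is a positive multiple of $\cos(t-t_*)$, where $|t_*|\le\tau$ because $|\langle\bx,\be\rangle|\le\sin\tau$. Hence $J=\{t\in(0,\pi/2):\gamma(t)\in B(\bx,r)\}$ is the intersection of $(0,\pi/2)$ with an interval centered at $t_*\le\tau$. If $J$ does not meet $[\tau,\pi/2)$, there is nothing to prove. Otherwise $J\cap[\tau,\pi/2)=[\tau,\tau+b)$, where $b\le r\le2\tau$ by the triangle inequality. By symmetry about $t_*$, the set $J$ contains every positive $t\in(\tau-b,\tau)$. Take $\lambda=\tau/(\tau+b)\ge1/3$. Then $\lambda\tau>\tau-b$, and so
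\[
\int_{J\cap(0,\tau)}h(t)\,dt\ \ge\int_{\lambda\tau}^{\tau}h(t)\,dt=\int_\tau^{\tau+b}\lambda h(\lambda t)\,dt\ \ge\ \kappa\int_\tau^{\tau+b}h(t)\,dt .
\]
This is \eqref{e:ball}. If $r\le\eta\tau$, then $\lambda\ge1/(1+\eta)$, and \eqref{e:ratio} gives $1\le s(\lambda t)/s(t)\le1+C\eta$. The last assertion follows from the local uniformity in the regular variation of $f$.
\end{proof}

\section{Asymptotic analysis of the connected components in any dimension}\label{sec:cc}

We first turn Theorem \ref{t:ball} into a statement about samples. Consider more than $k$ iid points with law $P_{n,j}$. One point is \emph{lower} than another if it is closer to $\bc_j$. A point is \emph{$(k,\ell)$-deficient} if fewer than $\ell$ of its $k$ nearest neighbors are lower than it, and some lower point is not among these neighbors. Put $q=\kappa/(1+\kappa)$.

\begin{lemma}\label{l:descent}
If $u_n\ge2z_0\max_l\|\ba_l\|$, a given sample point is $(k,\ell)$-deficient with probability at most $\bbP(\mathrm{Bin}(k,q)<\ell)$.
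\end{lemma}

\begin{proof}
If there are only $k+1$ points, none is deficient. Otherwise condition on the position $\bx$ of the point and on the distance $r$ to its $(k+1)$st nearest neighbor. Its $k$ nearest neighbors, in random order, are then iid with law $P_{n,j}(\,\cdot\mid B(\bx,r))$. Let $\tau=\rho(\bx,\bc_j)$. If $r>2\tau$, every lower point lies in $B(\bx,r)$, so the point is not deficient. If $r\le2\tau$, each neighbor is lower with probability at least $q$, by Theorem \ref{t:ball}.
\end{proof}

We can now state the main result. Let $\Omega_n$ be the event that the connected components of $\cG_n$ are exactly the clusters $\cI_n^{(1)},\dots,\cI_n^{(m)}$.

\begin{theorem}\label{t:main}
Let $d\ge2$ and $\alpha>0$ be arbitrary. If $u_n\ge2z_0\max_l\|\ba_l\|$, then
\begin{equation}\label{e:finite}
\bbP(\Omega_n^c)\le\bbE S_n+\sum_{j=1}^m\bbP(|\cC_j|\le k_n)+\nu_n(1+\kappa)^{-k_n}.
\end{equation}
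If $\nu_n=o(\sqrt n)$ and $k_n\ge G\log\nu_n$, then $\bbP(\Omega_n)\to1$ in each of the following cases:
\begin{enumerate}
\item[(i)] $G>1/\log(1+\kappa)$;
\item[(ii)] $f$ is bounded and regularly varying, and $G>1/\log2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that there are no strays and that every core has more than $k$ points. Then the clusters are the cores. Each has diameter at most $2\omega$, and by \eqref{e:sep} different cores are more than $8\omega$ apart. Hence $\cG_n$ is the disjoint union of the $k$-NN graphs of the cores.

By Lemma \ref{l:descent}, the expected number of points that are $(k,1)$-deficient within their core is at most $\nu(1-q)^k=\nu(1+\kappa)^{-k}$. If there is none, every point of a core except the lowest is adjacent to a lower point. Following such edges leads to the lowest point, so each core is connected. This proves \eqref{e:finite}. Part (i) follows from Lemma \ref{l:counts} and \eqref{e:standing}. Part (ii) needs a finer count of deficient points, which is given in the Appendix.
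\end{proof}

In view of Section \ref{sec:sc}, the theorem has the following consequence.

\begin{corollary}\label{c:exact}
In cases (i) and (ii) of Theorem \ref{t:main}, with high probability, zero is an eigenvalue of $L$ of multiplicity $m$ and spectral clustering classifies every extreme correctly.
\end{corollary}

The next proposition, proved in the Appendix, shows that the conditions on the threshold, on the order of $k_n$ and on the type of graph are all needed. Its first part assumes that
\begin{equation}\label{e:klarge}
k_n/\mu_n\to\infty\qquad\text{and}\qquad k_n\ge(50/\kappa)\log\nu_n .
\end{equation}
Since $\mu_n=o(\nu_n)$, there are always sequences $k_n=o(\nu_n)$ that satisfy \eqref{e:klarge}.

\begin{proposition}\label{p:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] If $\liminf\nu_n/\sqrt n>0$ and \eqref{e:klarge} holds, then the whole graph $\cG_n$ is connected with probability bounded away from zero. This probability tends to one if $\nu_n/\sqrt n\to\infty$.
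\item[(ii)] Let $\beps=0$ and $\nu_n=o(\sqrt n)$. There is a $G_0>0$ such that, if $k_n\le G_0\log\nu_n$, the number of components of $\cG_n$ tends to infinity in probability.
\item[(iii)] If $\nu_n=o(\sqrt n)$, the mutual $k_n$-NN graph has an isolated vertex with probability bounded away from zero.
\end{enumerate}
\end{proposition}

\begin{remark}
Section 3.1 of \citet{ADS24} states that the main results of that paper also cover the mutual graph. Part (iii) applies under their assumptions, so their Theorem 5.6 should be read as a statement about $\cG_n$ only.
\end{remark}

\section{Asymptotic analysis of the Laplacian at lower thresholds}\label{sec:lap}

It is common to retain $\sqrt n$ extremes or more. In the simulation design of \citet{ADS24}, for instance, $N_n^2/n$ lies between $5$ and $10$. Proposition \ref{p:sharp}(i) shows that connected components cannot justify the algorithm in this regime. We show instead that the clusters are much better connected internally than they are to one another. The first step is to attach the strays to the cores.

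\begin{lemma}\label{l:blocks}
Assume \eqref{e:klarge} and put $\ell=\lfloor\kappa k_n/(8m)\rfloor$. Assign each stray to a core that contains the largest number of its $k_n$ nearest neighbors. Let the \emph{block} $\cB_j$ consist of $\cC_j$ and its strays, and let $e_n$ be the number of edges between different blocks. With high probability, $S_n\le k_n/2$ and the following hold.
\begin{enumerate}
\item[(i)] Each block can be ordered so that its $i$th vertex is adjacent to at least $\min(i-1,\ell)$ earlier vertices.
\item[(ii)] Every vertex within $3\omega$ of $\bc_j$ belongs to $\cB_j$. The $k_n$ nearest neighbors of a core point lie in its own block, so $e_n\le k_nS_n$.
\item[(iii)] Vertices of different blocks at distance at most $\omega$ are adjacent.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{l:counts}, with high probability $S\le k/2$ and each core has more than $k$ points. Put $k'=\lfloor k/2\rfloor\ge k/3$. Since $q\ge\kappa/2$ and $m\ge2$, we have $\ell\le qk'/2$. By Lemma \ref{l:descent} and Chernoff's bound, the expected number of points that are $(k',\ell)$-deficient within their core is at most $\nu e^{-qk'/8}\le\nu e^{-\kappa k/48}\to0$. We may assume that there is none.

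The $k'$ nearest neighbors of a core point within its core are among its $k$ nearest neighbors in $\cI_n$, because only strays can come between them. List each core by increasing distance from its atom, and list its strays afterwards. A stray has at least $k/2$ neighbors in the cores, hence at least $k/(2m)\ge\ell$ in the core of its block. This proves (i).

A vertex within $3\omega$ of $\bc_j$ is within $4\omega$ of all of $\cC_j$. Its $k$ nearest neighbors are therefore within $7\omega$ of $\bc_j$, and none is in another core. So the vertex lies in $\cB_j$. The $k$ nearest neighbors of a point of $\cC_j$ are within $3\omega$ of $\bc_j$, which completes (ii).

If $\bx$ and $\by$ are as in (iii), then by (ii) $\bx$ is more than $2\omega$ from every atom. Only strays lie within $\omega$ of $\bx$, so $\by$ is one of its $k$ nearest neighbors.
\end{proof}

Property (i) alone forces a function of small energy to be nearly constant on each block.

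\begin{lemma}\label{l:poincare}
Consider a graph with $M>\ell\ge1$ vertices and degrees at most $\Delta$, ordered as in Lemma \ref{l:blocks}(i). For a real function $g$ on its vertices, let $\cE=\sum_{\mathrm{edges}}(g_i-g_{i'})^2$. There are numbers $b\in\bbr$, $t\ge0$ and $\psi_i\ge0$ such that
\[
|g_i-b|\le t+\psi_i,\qquad t^2\le8\Delta M\ell^{-4}\cE,\qquad\sum_i\psi_i^2\le16\Delta\ell^{-2}\cE .
\]
\end{lemma}

The proof is in the Appendix. Apply the lemma to each block. For every $g$ we obtain numbers $b_1,\dots,b_m$, $t$ and $\psi_i$ with
\begin{equation}\label{e:flat}
|g_i-b_j|\le t+\psi_i\ \ (i\in\cB_j),\qquad t^2\le\frac{CN_n}{k_n^3}Q(g),\qquad\sum_i\psi_i^2\le\frac C{k_n}Q(g).
\end{equation}
Here $C$ depends only on $\kappa$, $m$, $d$ and the kernel.

Let $\Err_n$ be the proportion of extremes misclassified by spectral clustering with $m$ groups, under the best matching of groups to labels. The passage from a spectral gap to a bound on $\Err_n$ follows the lines of \citet{PSZ17} and \citet{LR15}.

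\begin{proposition}\label{p:gap}
Under \eqref{e:klarge}, with high probability,
\[
\lambda_m\le\frac{Ce_n}{k_nN_n},\qquad\lambda_{m+1}\ge c\Bigl(\frac{k_n}{N_n}\Bigr)^2,\qquad\Err_n\le\frac{CN_ne_n}{k_n^3}+\frac{S_n}{N_n}.
\]
\end{proposition}

\begin{proof}
We work on the event of Lemma \ref{l:blocks}, and may assume that $|\cB_j|\ge cN$ for all $j$. Let $H$ be the matrix whose columns are the vectors $D^{1/2}\mathbf 1_{\cB_j}$ scaled to unit length, and let $\Pi=HH^\top$. If $g=b_j$ on each $\cB_j$, then $Q(g)\le Ce_n\max_jb_j^2$ and $\|D^{1/2}g\|^2\ge ckN\max_jb_j^2$. The min-max principle gives the bound on $\lambda_m$. For an arbitrary $x=D^{1/2}g$, \eqref{e:deg}, \eqref{e:Q} and \eqref{e:flat} give
\[
\|x-\Pi x\|^2\le\sum_j\sum_{i\in\cB_j}d_i(g_i-b_j)^2\le C(N/k)^2\,x^\top Lx .
\]
Taking $x$ orthogonal to the columns of $H$ gives the bound on $\lambda_{m+1}$. Taking $x$ to be each column of $U$ gives $\|U-\Pi U\|_F^2\le C\zeta$, where $\zeta=Ne_n/k^3$.

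The singular values $s_1,\dots,s_m\in[0,1]$ of $H^\top U$ satisfy $\sum_j(1-s_j^2)=\|U-\Pi U\|_F^2$. If $O$ is an orthogonal polar factor of $H^\top U$, then
\[
\|U-HO\|_F^2=\|U-\Pi U\|_F^2+\sum_j(1-s_j)^2\le C\zeta .
\]
Let $o_1,\dots,o_m$ be the rows of $O$, and let $j(i)$ be the block of $i$. Row $i$ of $HO$ is $h_io_{j(i)}$ with $h_i\ge cN^{-1/2}$. The rescaled version $v_i$ of the row $U_i$ satisfies $\|v_i-o_{j(i)}\|\le2\|U_i-h_io_{j(i)}\|/h_i$. Hence $\sum_i\|v_i-o_{j(i)}\|^2\le CN\zeta$.

The optimal $K$-means criterion is at most this sum. So the centroid $\hat v_i$ assigned to $i$ satisfies $\|\hat v_i-o_{j(i)}\|<1/\sqrt2$ for all but $CN\zeta$ indices. If $\zeta$ is below a small constant, every block contains such an index. The $m$ disjoint open balls of radius $1/\sqrt2$ about the $o_j$ then contain one centroid each, and all these indices are grouped according to their blocks. For larger $\zeta$ the bound on $\Err_n$ is trivial. Finally, blocks and clusters differ only in the strays.
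\end{proof}

\begin{theorem}\label{t:all}
Let $(u_n)$ be any sequence allowed by \eqref{e:standing}. Suppose that $k_n\ge(50/\kappa)\log\nu_n$ and $nk_n^2/\nu_n^3\to\infty$. Then
\[
\Err_n=O_P\Bigl(\frac{\nu_n^3}{nk_n^2}\Bigr)=o_P(1).
\]
With high probability, exactly $m$ eigenvalues of $L$ are smaller than $k_n/\sqrt{nN_n}$. Up to relabeling, the mean of the $\bY_i$ over the $j$th group converges in probability to $\bc_j$, and the relative size of that group converges in probability to $\pi_j$.
\end{theorem}

\begin{proof}
Since $(k/\mu)^2=(n/\nu)\,nk^2/\nu^3$, condition \eqref{e:klarge} holds. Insert $e_n\le kS$ and $S=O_P(\nu^2/n)$ in Proposition \ref{p:gap}. This gives the bound on $\Err_n$, and also $\lambda_m=O_P(\nu/n)$. The geometric mean of $N/n$ and $(k/N)^2$ is $k/\sqrt{nN}$, so it separates $\lambda_m$ from $\lambda_{m+1}$ with high probability. By Lemma \ref{l:counts}, for each fixed $t>0$ only $o_P(N)$ extremes are farther than $t$ from the atom of their label. The last assertion follows.
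\end{proof}

The experiments of \citet{ADS24} use $k_n$ of order $\nu_n/\log\nu_n$. Theorem \ref{t:all} justifies this order whenever $\nu_n=o(n/\log^2n)$.

For Pareto-type tails we can estimate $e_n$ precisely and locate the point at which the algorithm breaks down. Put $\beta=\max(\alpha,1)$ and
\[
k_n^*=\min\Bigl\{\bigl(\nu_n\mu_n^{1+\beta}\bigr)^{1/3},\ \nu_n(\nu_n/n)^{(\beta+1)/(2\beta+1)}\Bigr\}.
\]
For $\alpha\le1$ this is $\nu_n(\nu_n/n)^{2/3}$. When $\nu_n\asymp\sqrt n$, it is of order $\nu_n^{1/3}$ for every $\alpha$.

\begin{theorem}\label{t:critical}
Suppose that $\beps=0$, $\Fb(z)\asymp z^{-\alpha}$ as $z\to\infty$, and $\liminf\nu_n/\sqrt n>0$.
\begin{enumerate}
\item[(i)] Assume that $\langle\ba_l,\bc_j-\bc_{j'}\rangle\ne0$ for all $l$ and all $j\ne j'$, as is the case for almost every $A$. If $\alpha\ne1$ and $k_n/k_n^*\to\infty$, then $\Err_n\cip0$. For $\alpha=1$ the same holds with $k_n^*$ replaced by $k_n^*\log^{1/3}(2+\mu_n)$.
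\item[(ii)] Let the factors be nonnegative. There are $\theta>0$ and $c_*>0$ such that the following holds for $A=\mathrm{diag}(1,\theta)$, a matrix covered by (i). If $k_n$ satisfies \eqref{e:klarge} and $k_n/k_n^*\to0$, then $\liminf\bbP(\Err_n\ge c_*)>0$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. Part (ii) shows that the limit $\sqrt n$ in Corollary \ref{c:exact} is a property of the algorithm itself. Once $\nu_n$ is of order $\sqrt n$, a logarithmic number of neighbors can lead to a positive proportion of errors.

\section{Discussion}\label{sec:disc}

The extremal nearest neighbor graph of a linear factor model has two regimes. With $o(\sqrt n)$ extremes, logarithmically many neighbors recover the clusters exactly, in any dimension and for any tail index. With more extremes, observations with two large factors build bridges between the clusters. Spectral clustering overcomes these bridges if enough neighbors are used.

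Several questions remain. We have not found the best constant in front of $\log\nu_n$, and Theorem \ref{t:critical} leaves a logarithmic gap at $\alpha=1$. Its lower bound comes from one planar model, so particular models may tolerate fewer neighbors. Our results do not cover serial dependence, rank-based standardization of the margins, or noise as heavy-tailed as the factors.

\appendix
\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We write $T(t)=\sum_jT_n^{(j)}(t)$. We shall use the following consequence of the Paley--Zygmund and Chebyshev inequalities. A binomial variable whose mean is bounded away from zero exceeds half its mean with probability bounded away from zero. This probability tends to one if the mean tends to infinity.

\subsection*{Proof of Theorem \ref{t:main}(ii)}
It suffices to show that, with high probability, no core point is $(k,1)$-deficient. Choose $\kappa'<1$ with $G\log(1+\kappa')>1$, and take $\eta$ from Theorem \ref{t:ball}. For a core point let $\tau$ be the distance to its atom, and let $r$ be the distance to its $(k+1)$st nearest neighbor in the core.

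We first check that, for a large constant $K$, with high probability all core points satisfy
\begin{equation}\label{e:shell}
\nu^{-K}\le u\tau\le\nu^K .
\end{equation}
The upper bound follows from Lemma \ref{l:counts}(iii). In the notation of the proof of Theorem \ref{t:ball}, $\tau\ge v_2/\|\bX\|$. So the lower bound can fail only if $\|\bX\|>u\nu^{K/2}$ or $v_2<\nu^{-K/2}$. By Potter's bound, the expected number of points of the first kind is at most $C\nu^{1-K\alpha/4}$. Since $f$ is bounded and some column is not parallel to $\ba_l$, we have $\bbP(v_2<y)\le Cy$. As $v_2$ is independent of $\{s>u/2\}$, the expected number of the second kind is at most $C\nu^{1-K/2}$. Both bounds tend to zero for large $K$.

The region \eqref{e:shell} is covered by $O(\log\nu)$ shells $\{t\le\tau<2t\}$. Each shell can be split into a bounded number of cells of diameter at most $\eta t$. A point with $r>\eta\tau$ lies in a cell with at most $k+1$ core points, so the region contains $O(k\log\nu)$ such points. Condition on the position and on $r$, as in Lemma \ref{l:descent}. The probability of being deficient is at most $(1+\kappa')^{-k}$ if $r\le\eta\tau$, and at most $(1+\kappa)^{-k}$ otherwise. The expected number of deficient points in the region is therefore at most
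\[
\nu(1+\kappa')^{-k}+Ck(\log\nu)(1+\kappa)^{-k}\to0 .\qquad\Box
\]

\subsection*{Proof of Proposition \ref{p:sharp}}
(i) We prove slightly more: with the stated probability,
\begin{equation}\label{e:bridge}
\cG_n\text{ is connected}\qquad\text{and}\qquad e_n\ge c\mu^2 .
\end{equation}
Let $\bc_j$ and $\bc_{j'}$ be linearly independent. Choose finitely many points along the shorter arc from $\bc_j$ to $\bc_{j'}$, including its ends, with spacing at most $\omega/2$. Consider the balls of radius $\omega/4$ about them. Each ball contains a point $a\bc_j+a'\bc_{j'}$ with $a,a'>0$. Require the two corresponding terms of $A\bZ$ to be within $\eta u$ of $2au\,\bc_j$ and $2a'u\,\bc_{j'}$, with $\eta$ small, and require the other terms and the noise to be bounded. This has probability at least $c\Fb(u)^2$ and produces an extreme in the ball.

Do this for all linearly independent pairs of atoms. Split the $n$ observations into groups of nearly equal size, one for each ball. The groups are independent, so with the stated probability every ball contains at least $c\mu$ extremes.

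Work also on the event of Lemma \ref{l:blocks}, and attach to each ball a block that is most frequent in it. By part (ii) of that lemma, the first ball on the arc receives $\cB_j$ and the last receives $\cB_{j'}$. By part (iii), whenever consecutive balls receive different blocks, these blocks are joined by at least $c\mu^2$ edges. Each block is connected by part (i). Hence $\cB_j$ and $\cB_{j'}$ lie in one component, and $e_n\ge c\mu^2$. Since $A$ has rank at least two, any two antipodal atoms are both linearly independent of some third atom. This proves \eqref{e:bridge}.

\smallskip
(ii) We adapt the trapping configurations of \citet{XK04} and \citet{BBSW05}. The number of components is nonincreasing in $k$, so we take $k=\lfloor G_0\log\nu\rfloor$. With high probability there are no strays. Let $\mathcal H$ be the orthogonal complement of $\bc_1$ in the range of $A$, and let $d'\ge1$ be its dimension. Give a point of $\cC_1$ the coordinate
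\[
\xi=\bV/\Theta\in\mathcal H,\qquad \bV=\bX-\langle\bX,\bc_1\rangle\bc_1,\qquad\Theta=\langle\bX,\bc_1\rangle/u .
\]
This coordinate is a one-to-one function of the angular part. On bounded sets, distances in $\xi$ are $(1+o(1))u$ times geodesic distances.

On $E_{l,\sigma}$, the vector $\bV$ is a linear function of the factors other than $Z_l$, and this function has a density on $\mathcal H$. Given those factors, \eqref{e:fF} and Potter's bound show that the density of $\Theta$, restricted to $E_{l,\sigma}$, is at most $C\Fb(u)y^{-1-\alpha/2}\mathbf 1(y>1/2)$ at $y$. If $R_l$ is below a fixed constant, this density is at least $c\Fb(u)$ on $(1,2)$. Hence the density of $\xi$ under $P_{n,1}$ lies between two integrable functions $g_-\le g_+$ that do not depend on $n$, with $\int g_->0$. Choose $0<a<b$ and a bounded set $\mathcal K$ of positive measure, consisting of Lebesgue points of both functions, on which $g_-\ge2a$ and $g_+\le b/2$.

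Fix an odd integer $M>4\sqrt{d'}+3$. Tile $\mathcal H$ by cubes of volume $Kk/\nu$, where $K=3M^{d'}/(a\pi_1)$, and split each cube into $M^{d'}$ equal cubic cells. Call a cube regular if it meets $\mathcal K$ and each of its cells has probability between $a$ and $b$ times its volume. Every point of $\mathcal K$ lies in a regular cube for all large $n$. By Fatou's lemma, there are at least $c\nu/k$ regular cubes. By the Chebyshev and Markov inequalities, with high probability at least half of them contain between $M^{d'}(k+1)$ and $Ck$ points.

Call such a cube a trap if its central cell and each cell touching its boundary contain more than $k$ points, and all its other cells are empty. Given the cube of every point, these events are independent for different cubes. Each has probability at least $(aM^{-d'}/b)^{Ck}=e^{-C_1k}$. If $G_0<1/C_1$, the number of traps tends to infinity in probability.

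By the choice of $M$, the diameter of a cell is less than half the distance between the central cell and the boundary cells. So the $k$ nearest neighbors of a central point are central, and no point of a boundary cell has a central nearest neighbor. Now let $\by$ lie outside the cube and let $\bx$ be central. A shortest geodesic from $\by$ to $\bx$ passes through a boundary cell, all of whose points are closer to $\by$ than $\bx$ is. Thus no edge leaves the central cell, and every trap contains a component.

\smallskip
(iii) Choose $t_n$ with $\nu\Fb(ut_n)=1$. Then $ut_n\to\infty$. Also $t_n\to0$, because $\Fb(ut_n)/\Fb(u)\asymp1/\mu\to\infty$. By Lemma \ref{l:counts}(iii), $\bbE T(t_n)\le C$ and $\bbE T(3t_n)\ge c$. Therefore
\[
\bbP\bigl(T(t_n)=T(3t_n)=1\bigr)\ge c(1-C/n)^{n-1}.
\]
With high probability there are no strays and every core has at least $k+2$ points. When all these events occur, the exceptional point is more than $2t_n$ from every other vertex. Every other vertex has at least $k$ neighbors within $2t_n$. The exceptional point is thus among the $k$ nearest neighbors of no vertex, and it is isolated in the mutual graph. $\Box$

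\subsection*{Proof of Lemma \ref{l:poincare}}
We first show that the number of edges between a set $\mathcal A$ of vertices and its complement is at least
\begin{equation}\label{e:cut}
\frac\ell2\min\Bigl(|\mathcal A|,|\mathcal A^c|,\frac\ell2\Bigr).
\end{equation}
The first $\ell+1$ vertices form a clique. By symmetry, we may assume that at least half of them lie in $\mathcal A^c$. Consider the first $\min(|\mathcal A|,\lceil\ell/2\rceil)$ vertices of $\mathcal A$. Each either belongs to the clique, or has $\ell$ earlier neighbors of which fewer than $\ell/2$ lie in $\mathcal A$. In both cases it has at least $\ell/2$ neighbors in $\mathcal A^c$. This proves \eqref{e:cut}.

We now use level sets, as in the usual proof of Cheeger's inequality. Let $b$ be a median of $g$, let $\phi=(g-b)_+$, and let $t_+$ be the $\lceil\ell/2\rceil$th largest value of $\phi$. For $0\le y<t_+$, the set $\{\phi>y\}$ has between $\ell/2$ and $M/2$ elements. Integrating \eqref{e:cut} over $y$ and applying the Cauchy--Schwarz inequality gives
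\[
\frac{\ell^2}4t_+\le\sum_{\mathrm{edges}}|\phi_i-\phi_{i'}|\le(\Delta M\cE/2)^{1/2}.
\]
The function $\psi^+=(\phi-t_+)_+$ is positive at fewer than $\ell/2$ vertices. Applying \eqref{e:cut} to the level sets of its square gives
\[
\frac\ell2\sum_i(\psi^+_i)^2\le\sum_{\mathrm{edges}}\bigl|(\psi_i^+)^2-(\psi_{i'}^+)^2\bigr|\le\cE^{1/2}\Bigl(2\Delta\sum_i(\psi_i^+)^2\Bigr)^{1/2}.
\]
So $t_+^2\le8\Delta M\ell^{-4}\cE$ and $\sum_i(\psi_i^+)^2\le8\Delta\ell^{-2}\cE$. Define $t_-$ and $\psi^-$ in the same way from $(b-g)_+$. The supports of $\psi^+$ and $\psi^-$ are disjoint, so $t=\max(t_+,t_-)$ and $\psi=\psi^++\psi^-$ have the required properties. $\Box$

\subsection*{Proof of Theorem \ref{t:critical}}
Here $c\le\mu=o(\nu)$, which implies $k^*\ge c\nu^{1/3}$ and $k^*/\mu\to\infty$. So \eqref{e:klarge} holds in both parts, and we work on the event of Lemma \ref{l:blocks}. Put
\[
t_n=\max\bigl\{\mu^{-1},(\mu/k)^{1/\beta}\bigr\},\qquad
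\Lambda_n=\mu^2t_n^{1-\beta}=\min\bigl\{\mu^{1+\beta},\ \mu^{1+1/\beta}k^{1-1/\beta}\bigr\}.
\]
If $k_1$ and $k_2$ denote the two terms in the definition of $k^*$, then
\[
\nu\Lambda_n/k^3=\min\bigl\{(k_1/k)^3,(k_2/k)^{2+1/\beta}\bigr\}.
\]
This tends to zero if $k/k^*\to\infty$, and to infinity if $k/k^*\to0$. Since $\mu\asymp\nu u^{-\alpha}$, Lemma \ref{l:counts}(iii) gives
\begin{equation}\label{e:Tbound}
\bbE T(t)\le C\mu t^{-\alpha},\qquad t>0 .
\end{equation}

\smallskip
(i) By Proposition \ref{p:gap}, it suffices to show that $e_n=O_P(\Lambda_n)$, with an extra factor $\log(2+\mu)$ if $\alpha=1$. Let $\gap(\bx)$ be the difference between the two smallest of the distances $\rho(\bx,\bc_j)$. We claim that
\begin{equation}\label{e:anti}
\bbE\,\#\{\text{strays }\bx:\gap(\bx)\le t\}\le C\mu t,\qquad t>0 .
\end{equation}
By Lemma \ref{l:counts}(ii), only small $t$ matter. For a stray with dominant term $\ba_lZ_l$, both $|Z_l|$ and some other $|Z_{l'}|$ exceed $cu$. If its gap is at most $t$, then for some $j\ne j'$,
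\[
|\langle\bX,\bc_j-\bc_{j'}\rangle|\le t\|\bX\|\le tp\|\ba_l\||Z_l| .
\]
Since $\langle\ba_l,\bc_j-\bc_{j'}\rangle\ne0$, this gives $|Z_l-z|\le Ct|Z_l|$, where $z$ depends only on the other factors. Given those factors, \eqref{e:fF} shows that this inequality and $|Z_l|>cu$ hold together with probability at most $Ctu^{-\alpha}$. Multiplying by $n\bbP(|Z_{l'}|>cu)$ and summing over the indices proves \eqref{e:anti}.

By \eqref{e:standing} and \eqref{e:Tbound}, there is a constant $K$ such that, with high probability, each core has more than $k$ points within $K/u$ of its atom. Let $\bx$ be a stray with nearest atom $\bc_j$. Its $k$ nearest neighbors are then within $\rho(\bx,\bc_j)+K/u$ of it. Those in a core $\cC_{j'}$ with $j'\ne j$ are at least $\gap(\bx)-K/u$ from $\bc_{j'}$. Their number is therefore at most
\[
\chi(\bx)=\begin{cases}\min\{k,T(\gap(\bx)/2)\}&\text{if }\gap(\bx)>2K/u,\\ k&\text{otherwise.}\end{cases}
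\]
The stray is assigned to a core that holds the most of its neighbors. So $\chi(\bx)$ also bounds the number of its nearest neighbors in the cores of other blocks. By Lemma \ref{l:blocks}(ii),
\[
e_n\le S^2+\sum_{\text{strays }\bx}\chi(\bx),
\]
and $S^2=O_P(\mu^2)=O_P(\Lambda_n)$.

Condition on one observation being a stray at $\bx$. By independence and \eqref{e:Tbound}, the conditional mean of $\chi(\bx)$ is at most $C\min\{k,\mu\,\gap(\bx)^{-\alpha}\}$. This remains true when $\gap(\bx)\le2K/u$, because $\mu u^\alpha\ge ck$. By \eqref{e:anti}, except with probability $C\eta$, no stray has a gap of at most $\eta/\mu$. The expected contribution of the other strays is at most
\[
C\sum_t\mu t\,\min\{k,\mu t^{-\alpha}\},
\]
where $t$ runs over those of $\pi,\pi/2,\pi/4,\dots$ that exceed $\eta/\mu$. For fixed $\eta$, this sum is $O(\mu^2)$ if $\alpha<1$, and $O(\mu^2\log(2+\mu))$ if $\alpha=1$. If $\alpha>1$, using the second term of the minimum gives $O(\mu^{1+\alpha})$, while splitting the sum at $(\mu/k)^{1/\alpha}$ gives $O(\mu^{1+1/\alpha}k^{1-1/\alpha})$. Since $\eta>0$ is arbitrary, Markov's inequality completes the proof of (i).

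\smallskip
(ii) \emph{Step 1: many edges cross.} Fix $\theta>0$. We show that, with probability bounded away from zero,
\begin{equation}\label{e:many}
e_n\ge k^3/N .
\end{equation}
It suffices to obtain $e_n\ge c\Lambda_n$, and we may argue along subsequences. If $\alpha\le1$ or $\mu$ is bounded, this follows from \eqref{e:bridge}. So let $\alpha>1$ and $\mu\to\infty$. Then $t_n\to0$, $ut_n\ge c(\nu/k)^{1/\alpha}\to\infty$, and $\mu t_n^{-\alpha}=\min(\mu^{1+\alpha},k)\to\infty$.

Identify each point with its polar angle in $[0,\pi/2]$. By \eqref{e:Tbound}, there is a constant $K$ such that $T(Kt_n)\le k/2$ with high probability. By Lemma \ref{l:counts}(iii), with high probability $T_n^{(j)}((K+2)t_n)\ge c\mu t_n^{-\alpha}$ for $j=1,2$. Let $\bx$ be a vertex within $t_n$ of $\pi/4$. The closed ball of radius $\pi/4-(K+1)t_n$ about $\bx$ is contained in $[Kt_n,\pi/2-Kt_n]$. It holds at most $S+T(Kt_n)\le k$ vertices, so $\bx$ is adjacent to all the others in it. The ball also contains $[(K+2)t_n,\pi/2-(K+2)t_n]$. Hence $\bx$ has at least $c\mu t_n^{-\alpha}$ neighbors in each core.

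Given $Z_1\in[u,2u]$, the angle is within $t_n$ of $\pi/4$ when $Z_2$ lies in an interval of length $cut_n$ about $Z_1/\theta$. By \eqref{e:fF}, the expected number of such vertices $\bx$ is at least $c\mu t_n\ge c$. So, with probability bounded away from zero, $e_n\ge c\mu t_n\cdot\mu t_n^{-\alpha}=c\Lambda_n$.

\emph{Step 2: the second eigenvector is spread out.} Assume \eqref{e:many}. From now on the constants depend only on $\kappa$ and the kernel, and not on $\theta$. The graph is connected. The columns of $U$ are thus the same multiple, up to sign, of $D^{1/2}\mathbf 1$ and $D^{1/2}g$, where
\[
\sum_id_ig_i=0,\qquad\sum_id_ig_i^2=\sum_id_i .
\]
Rank the vertices by angle. Adjacent vertices differ in rank by at most $k$, and there are at most $kN$ edges. Using the centered rank as a test function gives $\lambda_2\le Ck^3N/(kN^3)$. Therefore $Q(g)=\lambda_2\sum_id_i\le Ck^3/N$.

In \eqref{e:flat} we now have $t\le C$ and $\sum_i\psi_i^2\le Ck^2/N=o(N)$. For an edge $\{i,i'\}$ between the two blocks, $|b_1-b_2|\le|g_i-g_{i'}|+2t+\psi_i+\psi_{i'}$. Squaring and summing over these edges gives
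\[
e_n(b_1-b_2)^2\le C\Bigl(Q(g)+e_nt^2+k\sum_i\psi_i^2\Bigr)\le C(k^3/N+e_n).
\]
By \eqref{e:many}, $|b_1-b_2|\le C$. Since $\sum_id_ig_i=0$, it follows that $|b_1|\le C$, and so $|g_i|\le C+\psi_i$ for all $i$. We also have $\sum_ig_i^2\asymp N$. Hence
\[
cN\le\sum_i|g_i|(C+\psi_i)\le C\sum_i|g_i|+o(N).
\]
Using $\sum_id_ig_i=0$ again, both $\sum_i(g_i)_+$ and $\sum_i(-g_i)_+$ are at least $cN$. By the Cauchy--Schwarz inequality, at least $cN$ indices have $g_i\ge c$, and at least $cN$ have $g_i\le-c$.

\emph{Step 3: $K$-means cannot isolate a small cluster.} Up to signs, the rescaled rows are $(1,g_i)/(1+g_i^2)^{1/2}$. An optimal partition $\{\mathcal A,\mathcal A^c\}$ maximizes the between-group sum of squares
\[
\frac{|\mathcal A||\mathcal A^c|}N\,\|\bar v_{\mathcal A}-\bar v_{\mathcal A^c}\|^2,
\]
where $\bar v_{\mathcal A}$ is the mean of the rows in $\mathcal A$. This quantity is at most $4\min(|\mathcal A|,|\mathcal A^c|)$. By Step 2, it is at least $cN$ for $\mathcal A=\{g>0\}$. So both groups returned by the algorithm have at least $3c_*N$ members, for some $c_*>0$ that does not depend on $\theta$.

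Choose $\theta$ with $\pi_2=\theta^\alpha/(1+\theta^\alpha)\le c_*$. With high probability, the second cluster has at most $2c_*N$ members. Whichever group is matched with it contains at least $c_*N$ misclassified points. $\Box$

\end{document}
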